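# The Cost of the Tail: Tight Computational Limits for Learning from Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The class-imbalanced margin loss has strong consistency and generalization guarantees, but it is not convex. We determine how much of these guarantees a polynomial-time learner can keep. Suppose that class $k$ has frequency proportional to $k^{-1-a}$ with $0<a\le1$, that a linear classifier is Bayes-optimal with margins $\rho_k\to\rho>0$, and that the most likely label of each input has probability at least $\tau$. Without computational limits, the optimal excess error from $m$ examples is $m^{-\Theta(a)}$. We prove that the optimal excess error in polynomial time is
$$m^{-\Theta\left(a\,\max\{\tau,\;\rho^{2/3}\}\right)},$$
with universal constants in the exponent. The upper bound is unconditional and comes from a new algorithm. The lower bound assumes the hardness of sparse parity with noise and covers every loss function, architecture and resampling scheme. No such barrier exists for a fixed number of classes. It also disappears when the most likely label leads by a constant. In that case, $O(c\log c)$ examples suffice to learn $c$ classes efficiently.

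## 1. Introduction

In a long-tailed classification problem, a few classes are frequent and a great many are rare. Cortes, Mao, Mohri and Zhong (2025) developed a theory of such problems for the zero-one loss. They assign a confidence margin $\rho_k$ to each class, and prove an $\mathcal H$-consistency bound and a generalization bound for the resulting margin loss. When the minimizability gap vanishes, the empirical minimizer of this loss approaches the Bayes error with a sample size that is a fixed polynomial in the number of classes.

That minimizer solves a non-convex problem. Their algorithm, IMMAX, minimizes a convex upper bound, to which the consistency theorem does not apply. We ask whether any tractable method has both guarantees and, if not, what the best tractable method achieves. Earlier work falls into three groups.

**Statistical analyses.** Class-dependent margins were analyzed by Cao et al. (2019), and $\mathcal H$-consistency bounds were introduced by Awasthi et al. (2022). Hutter (2021) and Cagnetta et al. (2025) derive learning curves from Zipf frequencies. These analyses do not address the limits of polynomial-time learners.

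**Efficient algorithms.** For two classes and a fixed margin, the margin guarantee is attainable in polynomial time (Ben-David & Simon, 2000; Shalev-Shwartz et al., 2011). For $c$ classes, a random projection in the manner of Arriaga and Vempala (2006), followed by a histogram, uses $c^{\tilde O(1/\rho^2)}$ examples. Recent noise-tolerant multi-class algorithms restrict the input distribution, for instance to be Gaussian or log-concave (Diakonikolas, Iakovidis & Ma, 2026; Diakonikolas, Kane & Ma, 2026; Adhikari & Zeng, 2026).

**Hardness results.** Daniely et al. (2013) proved a gap between statistical and efficient sample sizes for halfspaces over sparse vectors. Statistical query lower bounds for reaching the Bayes error are known for two classes (Chen et al., 2020) and for three or more (Diakonikolas et al., 2025). These results do not have a constant margin.

**Our contributions.** We determine the exponent of the best efficient learning curve up to a universal constant factor.

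Section 3 states this result, together with an efficient guarantee that is linear in the minimizability gap. Section 4 presents the algorithm, which lowers the power of $c$ from $\tilde O(\rho^{-2})$ to $O(\min\{1/\tau,\rho^{-2/3}\})$. Section 5 treats fixed accuracy. There, for small margins, the efficient sample complexity is $c^{1/(2\tau)+O(1)}$, and it falls to $O(c\log c)$ under a label gap. Section 6 gives the matching lower bound. All proofs are in the appendices.

## 2. Preliminaries

**Multi-class classification.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $\mathcal Y=[c]$. Write $\eta_k(x)=\mathbb P(y=k\mid x)$ and $p_k=\mathbb P(y=k)$. The Bayes error is $\mathcal R^*=1-\mathbb E\max_k\eta_k(x)$, and a classifier $g$ has excess error
$$\mathcal E(g)=\mathbb E\big[\max_k\eta_k(x)-\eta_{g(x)}(x)\big].$$
The hypothesis set $\mathcal H$ consists of the functions $h(x,k)=w_k\cdot x$ with $\|w_k\|\le1$ for every $k$. Such an $h$ predicts $\mathsf h(x)=\arg\max_kh(x,k)$ and has margin $\rho_h(x,y)=h(x,y)-\max_{k\ne y}h(x,k)$.

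**Margin loss.** Fix a sequence $\boldsymbol\rho=(\rho_k)_{k\ge1}$ in $(0,\frac12]$ with limit $\rho>0$, and put $\rho_{\min}=\inf_k\rho_k>0$. The loss of Cortes et al. (2025) is
$$\mathsf L_{\boldsymbol\rho}(h,x,y)=\min\{1,\max\{0,1-\rho_h(x,y)/\rho_y\}\}.$$
Only the predicted label can have a positive margin, so
$$\mathbb E[\mathsf L_{\boldsymbol\rho}(h,x,y)\mid x]=1-\eta_{\mathsf h(x)}(x)\min\{1,\rho_h(x,\mathsf h(x))/\rho_{\mathsf h(x)}\}.\tag{1}$$
Define
$$\mathcal A=\min_{h\in\mathcal H}\mathbb E[\mathsf L_{\boldsymbol\rho}(h,x,y)]-\mathcal R^*.$$
For inputs of unit norm, this is the minimizability gap of the loss. By (1), $\mathcal A=0$ exactly when some $h\in\mathcal H$ almost surely predicts a Bayes label with the prescribed margin.

**Label noise.** A distribution has *top-label probability* $\tau\in(0,1]$ if $\max_k\eta_k(x)\ge\tau$ almost surely. It has *label gap* $\delta>0$ if, almost surely, the largest $\eta_k(x)$ exceeds every other by at least $\delta$. We set
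$$\theta=\min\{1/\tau,\ \rho^{-2/3}\}.$$

**Efficiency.** The parameters $\boldsymbol\rho,\tau,\delta,a$ are constants. Factors hidden in $O(\cdot)$ may depend on them, except in exponents, where hidden factors are universal. A randomized learner is *efficient* if it runs in time polynomial in $m,c,d$ and returns a classifier computable in such time. The degree of the polynomial may depend on the constants, and the classifier need not lie in $\mathcal H$. As usual, we ignore the rounding of real numbers.

Our lower bound uses sparse learning parity with noise (Alekhnovich, 2003). An *equation* is a pair $(A,b)$, where $A$ is a uniformly random $s$-subset of $[N]$. In the *planted* case, $b=\prod_{j\in A}\sigma_j$, flipped with probability $\frac14$, for one uniform secret $\sigma\in\{\pm1\}^N$. In the *null* case, $b$ is an independent uniform sign.

**Assumption 2.1.** For every $s\ge3$ and $s'<s/2$, no polynomial-time algorithm distinguishes the two cases with advantage $\frac12$ from $N^{s'}$ independent equations, for all large $N$.

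Statistical query and sum-of-squares lower bounds support this assumption (Feldman et al., 2018; Kothari et al., 2017). Replacing $s/2$ by any smaller constant multiple of $s$ changes only the constant in Theorem 3.1.

## 3. Theoretical Analysis of Long-Tailed Classification

### 3.1. Learning Curves

Fix $a\in(0,1]$. Consider all distributions, for all $c$ and $d$, with $p_k\propto k^{-1-a}$, with $\mathcal A=0$, and with top-label probability $\tau$. Let $\alpha_{\rm stat}$ be the supremum of the $\alpha$ for which some learner has $\mathbb E\,\mathcal E=O(m^{-\alpha})$ uniformly over this family. Let $\alpha_{\rm eff}$ be the same supremum over efficient learners.

**Theorem 3.1 (Learning curves under a long tail).** *Unconditionally,*
$$\frac a3\le\alpha_{\rm stat}\le a\qquad\text{and}\qquad\alpha_{\rm eff}\ge\frac a{45\,\theta}.$$
*Under Assumption 2.1,*
$$\alpha_{\rm eff}\le\frac{15\,a}{\theta}.$$
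*On the subfamily with any fixed label gap $\delta>0$, we have $\alpha_{\rm eff}\ge a/6$.*

Thus margins and noise do not affect the order of the statistical exponent, while they divide the efficient exponent by $\theta$.

### 3.2. Margin-Based Guarantees

The upper bound follows from a guarantee that needs neither Zipf frequencies nor $\mathcal A=0$.

**Theorem 3.2 (Efficient margin guarantee).** *For every $n\le c$ and $\epsilon\in(0,\frac12]$, there is a learner with running time polynomial in $n,1/\epsilon,d$ such that, for every distribution with top-label probability $\tau$,*
$$\mathbb E\,\mathcal E=O\big(\mathcal A+\mathbb P(y>n)+\epsilon\big).$$
*Its sample size is*
$$O\Big(\epsilon^{-4}\log^2(n/\epsilon)\cdot\min\big\{n^{1+1/\tau},\ (n/\epsilon)^{3\rho^{-2/3}}n^{35\rho^{-2/3}}\big\}\Big).$$
*For distributions with $\mathcal A=0$ and label gap $\delta$, the minimum can be replaced by $n^2$.*

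Theorem 3.2 is proved in Appendix B, and Theorem 3.1 in Appendix E.

## 4. Algorithm for Long-Tailed Classification

We fit a model of the conditional probabilities and repeatedly correct it with statistical tests. This is the scheme of multicalibration (Hébert-Johnson et al., 2018), in its multiplicative form (Dwork et al., 2023), used for loss minimization as in Gopalan et al. (2022). The new point is that tests involving only a few classes at a time certify Bayes optimality.

**Models and tests.** Merge all labels above $n$ into one label $0$, and view $\eta(x)$ as a probability vector on $\{0,\dots,n\}$. A *model* $q$ maps $\mathcal X$ to such vectors. Its residual $r=\eta-q$ satisfies $\|r(x)\|_1\le2$. A *test* is a map $u:\mathcal X\to[-1,1]^{n+1}$, with value
$$\operatorname{val}_q(u)=\mathbb E[u(x)\cdot r(x)]=\mathbb E[u_y(x)-u(x)\cdot q(x)].$$
The last expression can be estimated from examples.

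Fix a constant $K$. The *list* $\lambda_1(x),\dots,\lambda_K(x)$ contains the $K$ labels of $[n]$ with the largest $q_k(x)$, in decreasing order, with ties broken by index. The model predicts $\lambda_1(x)$. An unlisted label $k\in[n]$ has $q_k(x)\le1/(K+1)$.

Define the *slots* $S_i(x)=\{\lambda_i(x)\}$ for $i\in[K]$, and let $S_0(x)$ be the set of unlisted labels of $[n]$. If $n<K$, all labels are listed, $S_0$ is empty, and the arguments are unchanged.

**Definition 4.1 (Monomial tests).** A *rule system* with $L$ levels is a family of functions $F_{k,t}:\mathcal X\to\{0,1\}$, for $k\in[n]$ and $t\in[L]$. Put $F_{k,0}=1$. A *monomial test* has $u_0=0$ and
$$u_k(x)=1_{k\in S_i(x)}\,F_{k,t}(x)\prod_{(j,t')\in M}F_{\lambda_j(x),t'}(x)$$
for some $0\le i\le K$, $0\le t\le L$ and $M\subseteq[K]\times[L]$. Its *width* is one plus the number of distinct positions $j$ in $M$. Let $v_\omega(q,F)$ be the largest $|\operatorname{val}_q(u)|$ over monomial tests of width at most $\omega$.

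**Explicit guarantees.** In the next two lemmas, $G\subseteq\mathcal X$ has probability $1-\beta$, and $y^*:G\to[n]$ is a target labeling. The constants do not depend on $n$.

**Lemma 4.2.** *Let $\kappa>0$. Suppose that at every $x\in G$:*

- *$\eta_{y^*}\ge\frac1{K+1}+\kappa$;*
- *for some level $t^*=t^*(x)\in[L]$, we have $F_{y^*,t^*}=1$ and $F_{k,t}=0$ for all other pairs $(k,t)$ with $t\ge t^*$.*

*Then every model $q$ satisfies, with $\omega=\min\{K+1,L\}$,*
$$\mathbb E[(\eta_{y^*}-\eta_{\lambda_1})1_G]\le C(K,L,\kappa)\,\big(v_\omega(q,F)+\beta\big).$$

**Lemma 4.3.** *Assume label gap $\delta$ and $K\ge2/\delta$. Let $F_{k,t}=1_{\ell_k=t}$ for functions $\ell_k:\mathcal X\to[L]$. Suppose that on $G$ the label $y^*$ is the Bayes label, and $\ell_{y^*}>\ell_k$ for all other $k\in[n]$. Then every model $q$ satisfies*
$$\mathcal E(\lambda_1)\le C(K,L,\delta)\,\big(v_2(q,F)+\beta\big).$$

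**Algorithm.** An *auditor* receives a model and $m_0$ fresh examples, and returns a test. Given an auditor, the algorithm SHORTLIST runs for $R=\lceil\epsilon^{-2}\log(n+1)\rceil$ rounds:

1. Start from the uniform model $q^1$.
2. In round $j$, obtain a test $u^j$ for $q^j$ and set $q^{j+1}_k(x)\propto q^j_k(x)e^{\epsilon u^j_k(x)}$.
3. Choose $q$ uniformly among $q^1,\dots,q^R$ and return its classifier $\lambda_1$.

**Lemma 4.4.** *Let $v$ be a nonnegative function of the model. If the auditor guarantees $\mathbb E\operatorname{val}_q(u)\ge v(q)/2-\epsilon$ for every $q$, then the returned model has $\mathbb E\,v(q)\le5\epsilon$.*

Our auditors use sign sketches (Charikar, 2002; Plan & Vershynin, 2013). Draw independent standard Gaussian vectors $g_1,\dots,g_T\in\mathbb R^{d+1}$, and let $g_j'$ consist of the first $d$ coordinates of $g_j$. With $\bar x=(x,\sqrt{1-\|x\|^2})$, define the *cell* and the *sketch* of $x$ by
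$$J(x)=\big(\operatorname{sign}(g_j\cdot\bar x)\big)_{j\le T},\qquad Q(x)=\sqrt{\frac\pi2}\,\frac1T\sum_{j=1}^TJ_j(x)\,g_j'.$$

**Lemma 4.5.** *For $\|x\|,\|w\|\le1$ and $t>0$,*
$$\mathbb P\big(|w\cdot Q(x)-w\cdot x|>t\big)\le2e^{-Tt^2/\pi}.$$

The four lemmas are proved in Appendix A.

**Origin of the exponent.** Rounding scores to the scale of the margin gives a rule system with about $1/\rho$ levels. A sketch with $n^{O(1/\Delta^2)}$ cells locates the top score within $\Delta$, so only about $\Delta/\rho$ levels matter in each cell. Auditing tests of that width costs $n^{O(\Delta/\rho)}$ examples per cell. The two exponents balance at $\Delta=\rho^{1/3}$. Klivans and Servedio (2004) use a similar balance between partition size and degree to learn DNF formulas.

## 5. Extension to Fixed Accuracy

Now treat $\epsilon$ as a constant, let $c$ grow, and allow arbitrary class frequencies. A more economical auditor gives sharper exponents.

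**Theorem 5.1 (Dependence on the number of classes).** *Consider reaching $\mathbb E\,\mathcal E\le\epsilon$ on distributions with $\mathcal A=0$, and let $K=\lfloor1/\tau\rfloor$.*

1. *With label gap $\delta$, an efficient learner needs only $O(c\log c)$ examples.*
2. *With top-label probability $\tau$, an efficient learner needs only $O(c^{\lceil(K+1)/2\rceil}\log c)$ examples.*
3. *Suppose that Assumption 2.1 holds, $K\ge5$ and $\rho<(\tau/2)^{3/2}$. For some $\epsilon=\epsilon(\tau)>0$ and every $b<(K-3)/2$, no efficient learner succeeds with $O(c^b)$ examples in the setting of part 2.*

The proof is in Appendix C. Part 1 covers Massart noise of any rate below $\frac12$. It is optimal up to the logarithm, since $\Omega(c)$ examples are needed even without noise (Appendix E).

## 6. Formal Analysis of All Efficient Methods

**Theorem 6.1 (Negative result for efficient learners).** *Let $s\ge3$ be odd, $N\ge s+1$, $K=s+2$, $B=\lfloor N/(s+1)\rfloor$ and $\zeta=2^{-s-3}(s+1)^{-2}$. Let $\mu>0$, and let $p$ be a distribution on $[c]$ under which at least $KB$ classes have*
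$$p_k\ge\mu/B\qquad\text{and}\qquad\rho_k\le(2K)^{-3/2}.$$
*Suppose that a learner with $m$ examples achieves $\mathbb E\,\mathcal E\le\mu\zeta/20$ on every distribution in dimension $2c+1$ with frequencies $p$, with $\mathcal A=0$, and with top-label probability $1/K$.*

*Then one call to this learner and polynomial extra work distinguish planted from null equations of arity $s$ on $N$ variables, with advantage $\frac12$, from $O_s(m)$ equations.*

The proof is in Appendix D. It encodes constraints as sparse inputs, following Daniely et al. (2013), and hides the signal in the noise rate, as in Chen et al. (2020). Each hard input involves $K$ rare classes, and each class holds one secret bit. The linear rule selects the highest-ranked class that its bit switches on. This takes $K$ score levels along each of $K$ orthogonal directions, which leaves a margin of order $K^{-3/2}$.

## 7. Discussion

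**Role of the tail.** For fixed $c$, an excess error of $O(\sqrt{\log m/m})$ is attainable efficiently when $\mathcal A=0$ (Appendix E). The barrier comes from inputs on which many rare classes compete. These classes are tied in our hard distributions, and the results under a label gap show that near-ties are necessary.

**Selection of $\rho_k$.** Up to universal constants, the efficient exponent depends on the margins only through their limit. The cube-root rule of Cortes et al. (2025) prescribes margins that vanish along a Zipf tail. Relative to such margins, Theorem 6.1 applies for every $K$, so under Assumption 2.1 no positive exponent is valid for all $\tau$.

**Limitations.** The results concern exponents. The constants in the upper bounds grow exponentially in a power of $1/\rho_{\min}$, and the constant $\zeta$ in the lower bound is exponentially small in $\theta$. Without any lower bound on the top-label probability, the hardness result persists, but we do not know whether $\rho^{2/3}$ remains attainable.

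## 8. Conclusion

Under a standard hardness assumption, no tractable surrogate inherits both guarantees of the class-imbalanced margin loss. On long-tailed data, efficiency divides the learning-curve exponent by a factor of order $\min\{1/\tau,\rho^{-2/3}\}$. SHORTLIST attains this limit, and avoids the loss whenever the most likely label has a constant lead.

## A. Algorithm: Proofs

### A.1. Proof of Lemma 4.2

Write $v=v_\omega(q,F)$ and $\Gamma=(K+1)^L$. For $t\in[L]$ and $0\le i\le K$, define the following functions of $x$:
$$Z_t=\prod_{t'=t+1}^L\Big(1-\sum_{j=1}^KF_{\lambda_j,t'}\Big),\qquad W_{i,t}=Z_t\sum_{k\in S_i}F_{k,t}\,r_k.$$
Expanding $Z_t$ gives at most $\Gamma$ signed products, each involving at most $\min\{K,L-1\}$ list positions. Together with $\|r\|_1\le2$, this gives
$$|\mathbb E\,W_{i,t}|\le\Gamma v,\qquad|W_{i,t}|\le2\Gamma.\tag{2}$$

Let $x\in G$. If $t\ge t^*$, or if $y^*$ is listed, then
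$$W_{i,t}=r_{y^*}\,1_{t=t^*}\,1_{y^*\in S_i}.\tag{3}$$
Indeed, for $t>t^*$ all the $F_{k,t}$ vanish. For $t=t^*$, we have $Z_t=1$ and only $F_{y^*,t}$ is nonzero. For $t<t^*$ with $y^*$ listed, the factor $t'=t^*$ of $Z_t$ is zero.

*The target is usually listed.* Let $\mu_t=\mathbb P(x\in G,\ y^*\in S_0,\ t^*=t)$. On this event, $W_{0,t}=r_{y^*}\ge\kappa$. Elsewhere in $G$, identity (3) shows that $W_{0,t}=0$ unless $y^*\in S_0$ and $t^*>t$. By (2),
$$\kappa\mu_t\le\Gamma v+2\Gamma\Big(\beta+\sum_{t'>t}\mu_{t'}\Big).$$
Downward induction on $t$ yields
$$\beta':=\beta+\sum_t\mu_t\le(1+2\Gamma/\kappa)^L(v+\beta).$$

*The first listed label is nearly as good as the target.* Let $G'$ be the part of $G$ where $y^*$ is listed, so that $\mathbb P(G')=1-\beta'$. On $G'$, identity (3) gives $\sum_{i\ge1}\sum_tW_{i,t}=r_{y^*}$. Hence
$$\mathbb E[r_{y^*}1_{G'}]\le KL\Gamma(v+2\beta').$$
The test with $i=1$, $t=0$ and $M=\emptyset$ gives $-\mathbb E[r_{\lambda_1}1_{G'}]\le v+\beta'$. Since $q_{y^*}\le q_{\lambda_1}$, we have $\eta_{y^*}-\eta_{\lambda_1}\le r_{y^*}-r_{\lambda_1}$. The set $G\setminus G'$ contributes at most $\beta'$. Adding these bounds proves the lemma. ∎

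### A.2. Proof of Lemma 4.3

On $G$, let $D=\ell_{y^*}-\ell_{\lambda_1}\in\{0,\dots,L-1\}$. It vanishes exactly when $\lambda_1=y^*$. For $j\ge1$, put
$$H_{k,j}=1_{\ell_k-\ell_{\lambda_1}=j}=\sum_{t=1}^{L-j}F_{k,t+j}F_{\lambda_1,t},$$
$$W_j=\sum_{k\in S_0}H_{k,j}r_k+\sum_{i=1}^KH_{\lambda_i,j}(r_{\lambda_i}-r_{\lambda_1}).$$
The mean of $W_j$ is a signed sum of at most $(2K+1)L$ values of monomial tests of width two. Also, $|W_j|\le2K+2$.

Let $x\in G$. If $D<j$, every $H_{k,j}$ vanishes, and so does $W_j$. If $D=j$, only $H_{y^*,j}$ is nonzero, and there are two cases:

- If $y^*$ is unlisted, then $W_j=r_{y^*}\ge\delta-\frac1{K+1}\ge\delta/2$.
- If $y^*$ is listed, then $W_j=(\eta_{y^*}-\eta_{\lambda_1})+(q_{\lambda_1}-q_{y^*})\ge\delta$.

Thus $\mu_j=\mathbb P(x\in G,\ D=j)$ satisfies
$$\frac\delta2\mu_j\le(2K+1)L\,v_2(q,F)+(2K+2)\Big(\beta+\sum_{j'>j}\mu_{j'}\Big).$$
Downward induction and the inequality $\mathcal E(\lambda_1)\le\beta+\sum_{j\ge1}\mu_j$ complete the proof. ∎

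### A.3. Proof of Lemma 4.4

At each $x$, Hoeffding's lemma gives
$$\mathrm{KL}(\eta\|q^j)-\mathrm{KL}(\eta\|q^{j+1})=\epsilon\,u^j\cdot\eta-\log\sum_kq^j_ke^{\epsilon u^j_k}\ge\epsilon\,u^j\cdot(\eta-q^j)-\frac{\epsilon^2}2.$$
Sum over $j$ and use $\mathrm{KL}(\eta\|q^1)\le\log(n+1)$. The average of $\mathbb E\operatorname{val}_{q^j}(u^j)$ over the rounds is then at most $3\epsilon/2$. The auditor's guarantee gives the claim. ∎

### A.4. Proof of Lemma 4.5

Put $b=w\cdot x$ and $b'=(\|w\|^2-b^2)^{1/2}$. The variable $J_j(x)\,g_j'\cdot w$ has the law of $b|Z|+b'Z'$, for independent standard Gaussians $Z,Z'$. This is a 1-Lipschitz function of $(Z,Z')$ with mean $b\sqrt{2/\pi}$. So $w\cdot Q(x)$ has mean $b$ and is distributed as a $\sqrt{\pi/(2T)}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the bound. ∎

## B. Proof of Theorem 3.2

Let $K=\lfloor1/\tau\rfloor$ and $\kappa=\frac12\big(\tau-\frac1{K+1}\big)>0$. Let $h$, with weights $w_k$, attain $\mathcal A$, and put $y^*=\mathsf h$. Choose $k_0\le n$, bounded by a constant, such that $\rho_k\ge\rho/2$ for $k_0<k\le n$.

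**The good set.** Let $G_0$ be the set where
$$\eta_{y^*}\ge\tau-\kappa=\tfrac1{K+1}+\kappa,\qquad\rho_h(x,y^*)\ge\rho_{y^*}/2,\qquad y^*\le n.$$
If either of the first two conditions fails, (1) exceeds the conditional Bayes error by at least $\kappa$. If only the third fails, then $\mathbb P(y>n\mid x)\ge\kappa$. Therefore
$$\mathbb P(x\notin G_0)\le\big(\mathcal A+\mathbb P(y>n)\big)/\kappa.$$

Set $\Delta=\rho^{1/3}$. At the start, the learner draws two sketches $Q$ and $Q'$, of lengths
$$T=\lceil\pi\Delta^{-2}\log(2n/\epsilon)\rceil,\qquad T'=\lceil256\pi\rho_{\min}^{-2}\log(2n/\epsilon)\rceil.$$
The first is applied to inputs and the second to weights. The values of $Q'$ lie in a known set $V$ of at most $2^{T'}$ vectors, one for each sign pattern. For the analysis, define
$$f_k(x)=Q'(w_k)\cdot x,\qquad b(x)=\max_{k\le n}w_k\cdot Q(x).$$
The function $b$ is constant on each cell of $Q$.

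Let $G$ be the set of $x\in G_0$ such that, for all $k\le n$,
$$|f_k(x)-w_k\cdot x|\le\rho_{\min}/16,\qquad|w_k\cdot Q(x)-w_k\cdot x|\le\Delta.$$
By Lemma 4.5, $\beta=\mathbb P(x\notin G)$ has expectation at most $\mathbb P(x\notin G_0)+2\epsilon$. With $\gamma=\rho/8$, the following hold on $G$:

- $|f_{y^*}|\le2$ and $|f_{y^*}-b|\le2\Delta$.
- $f_{y^*}>f_k$ for every other $k\le n$.
- If $y^*>k_0$, then $f_{y^*}\ge f_k+\gamma$ for every other $k\le n$.

**The rule system.** Let $L=\lfloor3+4\Delta/\gamma\rfloor\le35\rho^{-2/3}$ and
$$\ell_k=2+\lfloor f_k/\gamma\rfloor-\lfloor(b-2\Delta)/\gamma\rfloor.$$
On $G$, we have $2\le\ell_{y^*}\le L$. Define the rules as follows:

- For $k>k_0$ and $t\ge2$, $F_{k,t}=1$ exactly when $\ell_k=t$, $|f_k|\le2$, and $f_k>f_j$ for all $j\le k_0$.
- For $k\le k_0$, $F_{k,1}=1$ exactly when $f_k>f_j$ for all other $j\le k_0$.
- All remaining rules are zero.

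The hypothesis of Lemma 4.2 holds on $G$. If $y^*>k_0$, take $t^*=\ell_{y^*}$, since every other label has a smaller $\ell_k$. If $y^*\le k_0$, take $t^*=1$, since $F_{y^*,1}$ is then the only nonzero rule.

On a fixed cell, each rule is described by at most $k_0+1$ vectors of $V$ and one of $O(1)$ values of $\lfloor f_k/\gamma\rfloor$. It therefore agrees on that cell with a member of a known family $\mathcal F$ with $\log|\mathcal F|=O(\log(n/\epsilon))$. We include the constants $0$ and $1$ in $\mathcal F$.

**The auditor.** Let $\omega=\min\{K+1,L\}$. For $I\subseteq[K]$, write $\lambda_I=(\lambda_j)_{j\in I}$. Given $q$, let $\mathcal U$ be the set of tests
$$u_k(x)=\pm1_{k\in S_i(x)}\,\phi_{J(x),\lambda_I(x),k}(x),\qquad|I|\le\omega-1,$$
where $\phi$ is a table whose entries are products of at most $KL+1$ members of $\mathcal F$. This set contains every monomial test of $F$ of width at most $\omega$, and its negative. A table has at most $2^Tn^\omega$ entries, so
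$$\log|\mathcal U|=O\big(2^Tn^\omega\log(n/\epsilon)\big).$$

The auditor maximizes the empirical value over $\mathcal U$. Once the sign, $i$ and $I$ are fixed, this value is a sum of terms that each depend on a single table entry. The entries can thus be optimized separately by enumeration, in polynomial time.

Each example contributes a number in $[-2,2]$ to an empirical value. Hence the expected uniform deviation over $\mathcal U$ is at most $2\sqrt{2\log(2|\mathcal U|)/m_0}$. With $m_0=O(\epsilon^{-2}\log|\mathcal U|)$, the returned test has
$$\mathbb E\operatorname{val}_q(u)\ge v_\omega(q,F)-\epsilon.$$

**Conclusion.** Conditionally on the sketches, Lemma 4.4 gives $\mathbb E\,v_\omega(q,F)\le5\epsilon$. By (1), $\mathcal E(y^*)\le\mathcal A$. Lemma 4.2 then gives
$$\mathcal E(\lambda_1)\le\mathcal A+\beta+C\big(v_\omega(q,F)+\beta\big),$$
and taking expectations proves the error bound. A model is evaluated by replaying its updates, which takes polynomial time. The sample size is
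$$Rm_0=O\big(2^Tn^\omega\epsilon^{-4}\log^2(n/\epsilon)\big).$$
Since $\pi\log2<3$ and $\omega\le L$, this gives the second term of the minimum.

For the first term, omit $Q$ and its condition in the definition of $G$. Use a single cell, $b=0$, $\Delta=1$ and $L=\lfloor3+4/\gamma\rfloor$. The same argument applies, with $\omega\le K+1$.

Finally, suppose that $\mathcal A=0$ and the label gap is $\delta$. Take $K=\lceil2/\delta\rceil$ and a single cell. Let $G$ be the set where $y^*\le n$ and all $f_k$ are accurate to $\rho_{\min}/16$, so that $\mathbb E\beta\le\mathbb P(y>n)/\delta+\epsilon$. Clip $f_k$ to $[-2,2]$ and put $\ell_k=1+\lfloor2(f_k+2)/\rho_{\min}\rfloor$. Lemma 4.3 applies, so the same auditor works with $\omega=2$. ∎

## C. Proof of Theorem 5.1

**Parts 1 and 2.** Take $n=c$. For part 1, use list length $\lceil2/\delta\rceil$ and $\omega=2$. For part 2, use list length $K$ and $\omega=K+1$.

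Let the weights $w_k$ attain $\mathcal A=0$. For an offset $U\in[0,1)$, set
$$\ell^U_k(x)=1+\Big\lfloor\frac{w_k\cdot x+1}{\rho_{\min}}+U\Big\rfloor,\qquad F^U_{k,t}=1_{\ell^U_k=t},\qquad L=\lceil2+2/\rho_{\min}\rceil.$$
Almost surely, the label predicted by these weights has the unique largest level. Lemma 4.3 or Lemma 4.2 therefore applies with $\beta=0$ for every $U$. Averaging over a uniform $U$ gives
$$\mathcal E(\lambda_1)\le C\,v(q),\qquad v(q):=\mathbb E_U\,v_\omega(q,F^U).$$
By Lemma 4.4, after rescaling $\epsilon$, it suffices to build an auditor for $v$ with $m_0=O(c^{\lceil\omega/2\rceil})$.

*A constant number of cells suffices.* Given $q$, the auditor draws a fresh sketch $Q$ of length $T$. Let $\tilde F^U$ be the rule system obtained by replacing $w_k\cdot x$ with $w_k\cdot Q(x)$. For fixed $x$ and $k$, the level changes with probability, over $U$ and $Q$, at most
$$\mathbb E|w_k\cdot Q(x)-w_k\cdot x|/\rho_{\min}=O(T^{-1/2}).$$
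A coordinate $u_k(x)$ of a monomial test involves the levels of at most $\omega$ labels, and these labels do not depend on $U$ or $Q$. Since $\|r\|_1\le2$, the expected absolute change in the value of each test is $O(T^{-1/2})$. There are only constantly many monomial tests. Hence a constant $T$ ensures
$$\mathbb E_{U,Q}\,v_\omega(q,\tilde F^U)\ge v(q)-\epsilon.$$

*The tests are bilinear.* Fix a slot $i$ and a set $I$ of at most $\omega-1$ positions. Split the tuple $(k,\lambda_I(x))$ into two parts $\mathbf j,\mathbf j'$, each of length at most $\lceil\omega/2\rceil$. This is the usual flattening of a tensor; see Barak and Moitra (2016). Every monomial test of $\tilde F^U$ with this slot and these positions has the form
$$u_k(x)=1_{k\in S_i(x)}\,\phi(J(x),\mathbf j)\,\phi'(J(x),\mathbf j').$$
Here $\phi$ and $\phi'$ are tables with entries in $[-1,1]$, each with at most $D=2^Tc^{\lceil\omega/2\rceil}$ entries.

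Both the value and the empirical value are bilinear in $(\phi,\phi')$. Their largest absolute values therefore equal their maxima over sign tables. There are $O(4^D)$ tests with sign tables, counting all $(i,I)$. So $m_0=O(D)$ examples make their expected uniform deviation at most $\epsilon/4$.

Alon and Naor (2006) give a randomized polynomial-time algorithm that, for any real matrix $A$, returns sign vectors $\phi,\phi'$ for which the expectation of $\phi^\top A\phi'$ is at least $0.56$ times its maximum over sign vectors. Apply it to the empirical bilinear form for each $(i,I)$, and return the test with the best empirical value. Then
$$\mathbb E\operatorname{val}_q(u)\ge\tfrac12\big(v(q)-\epsilon-\epsilon/4\big)-\epsilon/4\ge v(q)/2-\epsilon.$$
There are $O(\log c)$ rounds, which proves parts 1 and 2.

**Part 3.** Let $K'$ be the largest odd integer not exceeding $K$, and put $s=K'-2\ge K-3$. Apply Theorem 6.1 with $c=2K'B$, uniform $p$ and $\mu=1/(2K')$. Since $(2K')^{-3/2}>\rho$, the last $K'B$ classes meet the margin condition for all large $N$. With $\epsilon=\mu\zeta/20$, a learner using $O(c^b)$ examples gives a distinguisher using $O(N^b)$ equations. As $b<s/2$, this contradicts Assumption 2.1. ∎

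## D. Proof of Theorem 6.1

Split $KB$ of the qualifying classes into blocks $\mathcal B_0,\dots,\mathcal B_{s+1}$ of size $B$. Identify the classes of $\mathcal B_1,\dots,\mathcal B_{s+1}$ with $(s+1)B$ of the $N$ variables, and put $\sigma_j=1$ for $j\in\mathcal B_0$. Let $e_0,e_1,\dots,e_c,e'_1,\dots,e'_c$ be orthonormal.

**Hard inputs.** Draw $j_i\in\mathcal B_i$ and signs $\xi_1,\dots,\xi_{s+1}$ independently and uniformly. With $\xi_0=1$, form the unit vector
$$x=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2K}}\sum_{i=0}^{s+1}\xi_ie_{j_i}.$$
Call $j_i$ *active* if $\xi_i\sigma_{j_i}=1$. The class $j_0$ is always active.

**The linear rule.** Let $\gamma=(2K)^{-3/2}$. For $j\in\mathcal B_i$, set
$$w_j=\tfrac12\sigma_je_j+\sqrt2\,i\gamma\,e_0+\tfrac12e'_j.$$
For every other class, set $w_k=\frac12e'_k$. All squared norms are at most $\frac12+\frac1{4K}\le1$.

On a hard input, an active class $j_i$ has score $(K+i)\gamma$. Every other class has score at most $(K-1)\gamma$. The rule therefore predicts the active class of largest index $i$, with margin at least $\gamma$. On the input $e'_k$, it predicts $k$ with margin $\frac12$.

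**Hard labels.** For $i\ge1$, let $z_i=-\xi_i\sigma_{j_i}$. The rule predicts $j_0$ exactly when $z=(1,\dots,1)$. Define
$$\psi(z)=\frac1{s+1}\sum_{i=1}^{s+1}\prod_{l\ne i}z_l=\frac1{s+1}\Big(\prod_lz_l\Big)\Big(\sum_lz_l\Big).$$
Then $\psi(1,\dots,1)=1$, and $\psi(-1,\dots,-1)=-1$ because $s$ is odd. At every other point, $\psi\le1-\frac2{s+1}$.

Let $\chi$ be a sign with $\mathbb E[\chi\mid x]=\psi(z)/2$ in the planted case, and $\mathbb E[\chi\mid x]=0$ in the null case. Put $\vartheta=\frac12\big(1-\frac1{s+1}\big)$. Given $\chi$, take $y=j_0$ with probability
$$\frac1K\Big(1+\frac{\chi-\vartheta}2\Big).$$
Otherwise, take $y$ uniform in $\{j_1,\dots,j_{s+1}\}$. The labels $j_1,\dots,j_{s+1}$ are equally likely given $x$, and
$$\eta_{j_0}(x)-\eta_{j_1}(x)=\frac{\mathbb E[\chi\mid x]-\vartheta}{2(s+1)}.\tag{4}$$

In the planted case, (4) equals $\frac1{4(s+1)^2}$ at $z=(1,\dots,1)$ and is negative elsewhere. So the linear rule always predicts a Bayes label. Only $K$ labels are possible at $x$, so $\max_k\eta_k(x)\ge1/K$.

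In both cases, $\mathbb E[\chi\mid j_0,\dots,j_{s+1}]=0$, since the signs $\xi_i$ are uniform. Hence the class frequencies $\pi_k\le1/B$ of hard examples, and the number $A_0=\mathbb E\,\eta_{j_1}(x)$, are known and are the same in both cases. By (4), the Bayes accuracy on hard examples is $A_0$ in the null case and $A_0+\zeta$ in the planted case.

**The full distribution.** Draw a hard example with probability $\mu$, and the example $(e'_k,k)$ with probability $p_k-\mu\pi_k\ge0$. The class frequencies are exactly $p$. In the planted case, for every $\sigma$, we have $\mathcal A=0$ and top-label probability $1/K$.

**Simulation.** Keep an equation $(A,b)$ if its $s$ variables lie in distinct blocks among $\mathcal B_1,\dots,\mathcal B_{s+1}$. This happens with probability bounded below in terms of $s$.

For a kept equation, the missing block $i$ is uniform, and $A$ supplies a uniform $j_l$ in each of the other $s$ blocks. Draw $j_0$, $j_i$ and the signs independently, and set
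$$\chi=b\prod_{1\le l\le s+1,\ l\ne i}(-\xi_l).$$
The index $i$ is independent of $x$, so $\chi$ has the required conditional mean in both cases. Each kept equation thus gives one hard example, without knowledge of $\sigma$.

**The distinguisher.** Run the learner on $m$ simulated examples. Use $O(\zeta^{-2})$ further hard examples to estimate its accuracy on hard examples within $\zeta/5$, with probability $0.99$. Answer "planted" if the estimate exceeds $A_0+\zeta/4$. With probability $0.99$, $O_s(m)$ equations supply all these examples.

In the null case, no classifier has accuracy above $A_0$. In the planted case, the conditional excess error is nonnegative everywhere, so the expected excess error on hard examples is at most $\zeta/20$. By Markov's inequality, the accuracy is at least $A_0+\zeta/2$ with probability at least $0.9$. The advantage is therefore at least $0.88-0.02>\frac12$. ∎

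## E. Proof of Theorem 3.1

For Zipf frequencies, $\mathbb P(y>n)\le n^{-a}/a$ and $p_c=\Theta(c^{-1-a})$.

**Lower bounds on $\alpha_{\rm eff}$.** Fix $b>45\theta$, and apply Theorem 3.2 with $\epsilon=m^{-1/b}$ and $n=\min\{c,\lfloor1/\epsilon\rfloor\}$. Up to logarithms, the sample size is at most $1/\epsilon$ to the power
$$4+\min\{1+1/\tau,\ 41\rho^{-2/3}\}\le45\theta.$$
It is thus at most $m$ for large $m$, and the excess error is $O(m^{-a/b})$. Under a label gap, the same argument works for every $b>6$.

**Lower bound on $\alpha_{\rm stat}$.** Draw $Q'$ and $V$ as in Appendix B, with $\epsilon=1/m$. Minimize the empirical error over the classifiers $x\mapsto\arg\max_{k\le n}v_k\cdot x$ with $v_k\in V$. The choice $v_k=Q'(w_k)$ agrees with a Bayes classifier on $G$. The bound for finite hypothesis sets gives
$$\mathbb E\,\mathcal E=O\Big(\mathbb P(y>n)+\sqrt{n\log(nm)/m}\Big).$$
Taking $n=\min\{c,\lceil m^{1/3}\rceil\}$ shows that $\alpha_{\rm stat}\ge a/3$. When $c$ is fixed, the search with $n=c$ takes polynomial time, as claimed in Section 7.

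**Upper bound on $\alpha_{\rm stat}$.** Take $c=4m$, and let class $k$ consist of the single input $e_{\pi(k)}$, for a uniformly random permutation $\pi$. This distribution is noiseless and has margin $1$.

Given the sample, the unseen inputs are matched uniformly to the set $\mathcal N$ of unseen classes. Any classifier therefore has expected error at least
$$\sum_{k\in\mathcal N}p_k-\max_{k\in\mathcal N}p_k\ge(3m-1)\,p_c=\Omega(m^{-a}).$$
Hence $\alpha_{\rm stat}\le a$. With uniform frequencies, the same bound shows that $\Omega(c)$ examples are needed at fixed accuracy.

**Upper bound on $\alpha_{\rm eff}$.** If $\theta<15$, the claim follows from $\alpha_{\rm eff}\le\alpha_{\rm stat}\le a$. Otherwise, let $K\ge5$ be the largest odd integer not exceeding $\theta/3$, and put $s=K-2$. Then
$$1/K\ge\tau,\qquad(2K)^{-3/2}>\rho,\qquad s\ge\tfrac37(K+2)>\theta/7.$$
Apply Theorem 6.1 with $c=2KB$, the last $KB$ classes, and $\mu=Bp_c=\Theta(N^{-a})$. The margin condition holds for all large $N$.

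An efficient learner with rate $O(m^{-\alpha})$ reaches excess error $\mu\zeta/20$ with $m=O(N^{a/\alpha})$ examples. Assumption 2.1 then forces $a/\alpha\ge s/2$, so $\alpha\le14a/\theta$. ∎
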